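\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.8cm]{geometry}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\Sall}{S^{\mathrm{all}}_k}
\newcommand{\Sfix}{S^{\mathrm{fix}}_k}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem*{mixing}{Mixing Theorem}
\theoremstyle{definition}
\newtheorem{algo}{Algorithm}

\begin{document}

\title{Optimal Variance of Adaptive Multilevel Splitting Estimators with Coupled Resampling in an Idealized Setting}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The idealized Adaptive Multilevel Splitting algorithm estimates a tail probability $p=e^{-L}$ of a continuous law by redrawing $k$ out of $n$ replicas at each iteration. Br\'ehier, Gouden\`ege and Tudela proved that, as $n\to\infty$, the estimator is normal with relative variance $L/n$, whatever $k$. We determine how far the constant $L$ can be lowered, for the same estimator, when the $k$ new replicas keep their exact marginals given the past but may depend on one another. The limit $n\to\infty$ is taken first. With a stratified initial sample, the optimal constant is equivalent, as $k\to\infty$ and uniformly in $L\geq1$, to
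\[
\frac{4\sqrt2}{45}\,k^{-3/2}+2Le^{-k}\qquad\text{and to}\qquad\frac{\min(L,\log k)}{6k}+2Le^{-k},
\]
respectively over all couplings and over those that use the same copula at each iteration. The constant can thus stay bounded as $p\to0$ if and only if $k\geq\log\log(1/p)-O(1)$. The matching constructions use the conditional quantiles of the law. For couplings that depend on the current level only, under a mild regularity condition, we prove a Central Limit Theorem. If moreover the initial sample is i.i.d., the relative bias is asymptotically half the change in relative variance.
\end{abstract}

\noindent\textbf{\textit{Subject Classifications:}} 65C05; 65C35; 60F05; 60E15

\section{Introduction}

Rare events control the long-time behavior of many stochastic models. A molecule in a metastable state makes many attempts before it crosses an energy barrier, and the reaction rate depends on the small probability that one attempt succeeds. Direct simulation needs about $1/p$ trials to see an event of probability $p$. Multilevel splitting, which goes back to \cite{KH}, reaches the event through a chain of likely intermediate steps instead.

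We work with the model problem of estimating $p=\PP(X>a)$ for a real random variable $X$, and we write $L=-\log p$. Adaptive Multilevel Splitting (AMS) \cite{CG}, a close relative of subset simulation \cite{AB} and nested sampling \cite{Sk}, maintains $n$ replicas of $X$. At each iteration the $k$ lowest are deleted, and $k$ new ones are drawn conditionally on exceeding the highest deleted value. The setting is called idealized when these conditional draws are exact.

In this setting the law of the estimator is explicit for $k=1$ \cite{GHM}, a case which can also be run in parallel \cite{Wa}. For every $k$, the estimator is unbiased \cite{BLR} and satisfies a large deviations principle \cite{Br}. Our starting point is the Central Limit Theorem of Br\'ehier, Gouden\`ege and Tudela \cite{BGT}: for fixed $k$, the relative variance is asymptotically $L/n$. The constant does not depend on $k$, and these authors point out that their theorem gives no reason to prefer one value of $k$ to another. For the one-replica algorithm driven by a Markov process, the same constant is a lower bound \cite{CDGR}.

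All these results use independent draws. When $k>1$, however, the new replicas are drawn at the same time and from the same law. This is the situation in which antithetic, stratified and randomized quasi-Monte Carlo sampling apply. We ask how much any such device can gain. The $k$ new replicas must have the correct marginal law given the past, and their joint law is left free.

We first reduce the question to a variational problem on couplings of $k$ exponential variables (Theorems \ref{th:clt} and \ref{th:lower}). Our main result, Theorem \ref{th:main}, solves this problem asymptotically, with sharp constants. With a stratified initial sample, the best constant that can replace $L$ is equivalent to
\[
\frac{4\sqrt2}{45}\,k^{-3/2}+2Le^{-k}\quad\text{(arbitrary couplings)},\qquad
\frac{\min(L,\log k)}{6k}+2Le^{-k}\quad\text{(one fixed copula)},
\]
as $k\to\infty$, uniformly in $L\geq1$. In each formula, the first term arises because the number of replicas above a level is an integer. The second is due to single replicas that jump so far that the other $k-1$ cannot compensate. It follows that coupling about $\log\log(1/p)$ replicas removes the growth of the constant as $p\to0$, and that no coupling of fewer replicas does. Ordinary stratified resampling needs $k$ of order $\log(1/p)$ for the same purpose.

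Antithetic variates are due to \cite{HM}, and couplings of more than two variables are studied in \cite{CM}. The closest Central Limit Theorem known to us is that of \cite{BO}, for particle filters with blockwise dependent mutations and a fixed number of steps. Splitting was combined with randomized quasi-Monte Carlo in \cite{LDT}. The least variance of a sum of $k$ variables with a given monotone density was found by Wang and Wang \cite{WW11}. It gives the coefficient of $L$ as $L\to\infty$, and our constructions rely on their theorem on constant sums \cite{WW11,WW16}. That theory does not settle the problem met here, where the summands have atoms and a fixed copula has to serve a continuum of sums at once. The martingale in our proofs is the classical one of survival analysis \cite{Aa}.

Three restrictions should be kept in mind. First, as in \cite{BGT}, $n\to\infty$ with $k$ and $p$ fixed. Second, the lower bounds concern the usual AMS estimator, with dependence inside an iteration only. Third, realizing a prescribed copula requires conditional sampling by inversion, and the best level-dependent couplings also use the law of $X$. The constructions therefore serve to show that the lower bounds are sharp, and are not offered as practical methods. The lower bounds hold however the coupling is produced.

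Section \ref{s:ams} describes the algorithm and states the results. Section \ref{s:clt} proves the Central Limit Theorem. Section \ref{s:lower} gives the lower bounds and Section \ref{s:upper} the matching constructions. Section \ref{s:ex} treats some explicit examples.

\section{Adaptive Multilevel Splitting with coupled resampling}\label{s:ams}

\subsection{Setting}

Let $X>0$ have distribution function $F$, and let $p=\PP(X>a)=e^{-L}\in(0,1)$.

\begin{assumption}\label{ass}
The function $F$ is continuous.
\end{assumption}

This assumption is in force throughout. Put $\Lambda=-\log(1-F)$, so that $\Lambda(a)=L$ and $\Lambda(X)$ has the standard exponential law $\cE(1)$.

A \emph{stratified sample} of size $r$ from a law with quantile function $Q$ consists of the variables $Q((i-U_i)/r)$, $1\leq i\leq r$, with independent uniform $U_i$. Its marginals average to the given law. A variable with range $\Delta$ has variance at most $\Delta^2/4$. Hence, for a stratified sample $(Y_i)$ and a monotone function $g$ whose values lie in an interval of length $\Delta$,
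\begin{equation}\label{eq:strat}
\Var\sum_i g(Y_i)\leq\Delta^2/4.
\end{equation}

\subsection{Algorithm}

Fix integers $1\leq k<n$.

\begin{algo}[AMS with coupled resampling]\label{algo}
~

\noindent\textbf{Initialization.} Draw $X_1^0,\dots,X_n^0$ from the law of $X$, either as an i.i.d.\ sample (case I) or as a stratified sample (case S).

\noindent\textbf{Iteration $j\geq1$.} Let $Z^j$ be the $k$-th smallest current replica.
\begin{itemize}
\item If $Z^j\geq a$, set $J=j-1$ and stop.
\item Otherwise delete the $k$ smallest replicas, breaking ties by index, and insert a \emph{batch} $(Y_1^j,\dots,Y_k^j)$. Given the $\sigma$-field $\mathcal F_{j-1}$ of everything drawn earlier, each $Y_i^j$ has law $\mathcal L(X\mid X>Z^j)$.
\end{itemize}
\end{algo}

The estimator is that of \cite{BGT}:
\[
\hat p=\Bigl(1-\frac kn\Bigr)^{J}\,\frac1n\,\#\{\text{final replicas}\geq a\}.
\]

Let $\Gamma_k$ be the set of laws on $(0,\infty)^k$ with all marginals equal to $\cE(1)$. The increments $E_i^j=\Lambda(Y_i^j)-\Lambda(Z^j)$ have a conditional joint law $\gamma_j\in\Gamma_k$ given $\mathcal F_{j-1}$. A \emph{scheme} is a rule for choosing $\gamma_j$. In general it may depend on the whole past, and on $n$, $F$ and $a$.

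A scheme is \emph{level-dependent} if $\gamma_j=\gamma^{\Lambda(Z^j)}$ for a kernel $(\gamma^z)_{0\leq z\leq L}$ that does not depend on $n$. This is what one obtains by feeding dependent random numbers to a given conditional sampler. The scheme is \emph{fixed} if $\gamma^z$ does not depend on $z$, that is, if all batches have the same copula. The algorithm of \cite{BGT} is case I with the product law.

\subsection{The Central Limit Theorem and the optimal variance}

For $x>0$ and $u\in[0,\infty]$ define
\[
m_u(x)=\ind_{x\leq u}-\min(x,u).
\]
This function is nonincreasing in $x$. If $E$ has law $\cE(1)$, direct integration gives
\begin{equation}\label{eq:m}
\EE\, m_u(E)=0,\qquad \EE\bigl(m_u(E)-m_{u'}(E)\bigr)^2=|e^{-u}-e^{-u'}|.
\end{equation}
For $(E_1,\dots,E_k)$ with law $\gamma\in\Gamma_k$, put
\[
M(u)=\sum_{i=1}^k m_u(E_i),\qquad v_\gamma(u)=\frac1k\,\EE M(u)^2,\qquad v_k^*(u)=\inf_{\gamma\in\Gamma_k}v_\gamma(u).
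\]
By \eqref{eq:m} and Minkowski's inequality,
\begin{equation}\label{eq:cont}
v_\gamma(u)\leq k(1-e^{-u}),\qquad\Bigl|\sqrt{v_\gamma(u)}-\sqrt{v_\gamma(u')}\Bigr|\leq\sqrt{k|e^{-u}-e^{-u'}|}.
\end{equation}
The same inequalities hold for $v_k^*$. Finally, let $\sigma_0^2=1-p$ in case I and $\sigma_0^2=0$ in case S.

\begin{theorem}\label{th:clt}
Fix $k$ and $p$. Consider a level-dependent scheme for which $h(z)=v_{\gamma^z}(L-z)$ is Riemann integrable on $[0,L]$; every fixed scheme qualifies. Let $\sigma^2=\sigma_0^2+\int_0^Lh(z)\,dz$. As $n\to\infty$,
\[
\sqrt n\,(\hat p-p)\to\mathcal N(0,p^2\sigma^2)\ \text{ in law},\qquad n\,\EE(\hat p-p)^2\to p^2\sigma^2.
\]
In case I, moreover,
\begin{equation}\label{eq:bias}
n\Bigl(\frac{\EE\hat p}{p}-1\Bigr)\to\frac{\sigma^2-L}{2}.
\end{equation}
\end{theorem}

Thus, in case I, such a scheme cannot improve on the variance of \cite{BGT} and keep the estimator unbiased. The bias is of smaller order than the fluctuations.

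The two optimal constants are
\[
\Sall(L)=\int_0^Lv_k^*(u)\,du,\qquad\Sfix(L)=\inf_{\gamma\in\Gamma_k}\int_0^Lv_\gamma(u)\,du.
\]
By Theorem \ref{th:clt}, $\sigma_0^2+\Sfix(L)$ is the infimum of $\sigma^2$ over fixed schemes. The other constant governs all schemes.

\begin{theorem}\label{th:lower}
Fix $k$ and $p$. Every scheme satisfies
\[
\liminf_{n\to\infty}n\,\EE(\hat p-p)^2\geq p^2\bigl(\sigma_0^2+\Sall(L)\bigr).
\]
The right-hand side is the infimum of $p^2\sigma^2$ over the schemes of Theorem \ref{th:clt}.
\end{theorem}

\begin{theorem}\label{th:main}
As $k\to\infty$, uniformly in $L\geq1$,
\[
\Sall(L)\sim\frac{4\sqrt2}{45}\,k^{-3/2}+2Le^{-k},\qquad
\Sfix(L)\sim\frac{\min(L,\log k)}{6k}+2Le^{-k}.
\]
\end{theorem}

Explicit lower bounds for every $k\geq2$ are given in \eqref{eq:lowall} and \eqref{eq:lowfix} below.

\begin{corollary}\label{cor}
Let $L\to\infty$ and $k=k(L)$. Each of $\Sall(L)$ and $\Sfix(L)$ stays bounded if and only if $k\geq\log L-O(1)$.
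\end{corollary}

By Lemma \ref{lem:mart} below, every scheme uses $nL+O(1)$ conditional draws on average. The comparisons are therefore made at equal numbers of draws.

\section{Proof of the Central Limit Theorem}\label{s:clt}

We first pass to the exponential scale. We then write the number of replicas that fall below a level as a martingale plus a nearly deterministic term, and deduce Theorems \ref{th:clt} and \ref{th:lower}. In this section, constants depend only on $k$ and $L$.

\subsection{Reduction to the exponential case}

The map $\Lambda$ is nondecreasing. The images of the replicas therefore evolve according to Algorithm \ref{algo} for the law $\cE(1)$, with the same increments $E_i^j$. Almost surely no image equals $L$, so comparing a replica with $a$ is the same as comparing its image with $L$. As in \cite{BLR,BGT}, we may thus assume that $X$ has law $\cE(1)$ and $a=L$. Then $Y_i^j=Z^j+E_i^j$.

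\subsection{The martingale}

For $0\leq t\leq L$, let $D(t)$ be the number of replicas created during the run whose value is at most $t$. Put $J(t)=\#\{j\leq J:Z^j\leq t\}$ and $\rho(t)=D(t)-kJ(t)$. Define
\begin{equation}\label{eq:M}
\cM(t)=\sum_{i=1}^nm_t(X_i^0)+\sum_{j=1}^J\ind_{Z^j\leq t}\sum_{i=1}^km_{t-Z^j}(E_i^j).
\end{equation}

\begin{lemma}[Martingale representation]\label{lem:mart}
For every scheme, $J$ is almost surely finite, $0\leq\rho(t)\leq k-1$, and
\begin{equation}\label{eq:D}
D(t)=nt-\int_0^t\rho(s)\,ds+\cM(t).
\end{equation}
Moreover $\EE\cM(t)=0$, $\EE\cM(t)^2=O(n)$ and $\EE\cM(L)^4=O(n^2)$.
\end{lemma}

\begin{proof}
The first sum in \eqref{eq:M} has mean zero and consists of $n$ independent bounded terms. Since $Z^j$ is $\mathcal F_{j-1}$-measurable, \eqref{eq:m} shows that the terms indexed by $j$ are martingale differences. They are bounded by $k(1+L)$.

Say that a replica with value $y$ is \emph{born} at level $b$, where $b=0$ for the initial sample and $b=Z^j$ for batch $j$. It is \emph{alive} at $s$ if $b\leq s<y$. For $b\leq t$, the term $m_{t-b}(y-b)$ equals $\ind_{y\leq t}$ minus the length of the part of $[0,t]$ on which the replica is alive.

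Interrupt the run after $\min(J,r)$ iterations. Each batch born at a level at most $s$ replaces $k$ replicas with values at most $s$. So at most $n$ replicas are alive at any $s$, and the corresponding partial sum of $\cM(L)$ is at least $k\min(J,r)-nL$. Taking expectations and letting $r\to\infty$ gives $\EE J\leq nL/k$.

The levels $Z^j$ are nondecreasing. After iteration $J(t)$, exactly $kJ(t)$ replicas have been deleted, all with values at most $t$. Since $Z^{J(t)+1}>t$, fewer than $k$ current replicas are at most $t$, and all later ones exceed $t$. This proves the bounds on $\rho$. The number alive at $s$ is $n+kJ(s)-D(s)=n-\rho(s)$, and \eqref{eq:D} follows.

The first two moment statements follow from $\EE J=O(n)$. Then \eqref{eq:D} gives $\EE J^2=O(n^2)$, and Burkholder's inequality gives the fourth moment.
\end{proof}

\begin{lemma}[Linearization]\label{lem:lin}
For every scheme,
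\[
\Bigl\|\log\frac{\hat p}{p}+\frac{\cM(L)}n\Bigr\|_4=O(1/n),\qquad
\Bigl\|\frac{\hat p}{p}-1+\frac{\cM(L)}n\Bigr\|_2=O(1/n).
\]
For every Riemann integrable function $g$ on $[0,L]$, the sum $\frac kn\sum_{j\leq J}g(Z^j)$ converges in mean to $\int_0^Lg$.
\end{lemma}

\begin{proof}
We have $\hat p=(1-k/n)^J(1-\rho(L)/n)$. For $n\geq2k$ this gives
\begin{equation}\label{eq:logp}
-\log\hat p=\frac{D(L)}n+\frac{k^2J}{2n^2}+O\Bigl(\frac J{n^3}+\frac1{n^2}\Bigr).
\end{equation}
The first estimate follows from Lemma \ref{lem:mart}. For the second, note that $x=\log(\hat p/p)$ is at most $L$, so $|e^x-1-x|\leq x^2/(2p)$.

By Lemma \ref{lem:mart}, $kJ(t)/n\to t$ in quadratic mean. This proves the last claim for step functions. The general case follows by enclosing $g$ between step functions.
\end{proof}

\subsection{Proofs of Theorems \ref{th:clt} and \ref{th:lower}}

The variance of the first sum in $\cM(L)$ is $n(1-p)$ in case I, by \eqref{eq:m}. It is $O(1)$ in case S, by \eqref{eq:strat}. Center its $n$ terms and regard them as the first increments of the martingale. The total conditional variance, divided by $n$, is then
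\begin{equation}\label{eq:bracket}
\sigma_0^2+O(1/n)+\frac kn\sum_{j\leq J}v_{\gamma_j}(L-Z^j).
\end{equation}
Its expectation is $\EE\cM(L)^2/n$.

Under the assumptions of Theorem \ref{th:clt}, \eqref{eq:bracket} converges in mean to $\sigma^2$ by Lemma \ref{lem:lin}. The increments are bounded, so the martingale Central Limit Theorem \cite[Corollary 3.1]{HH} applies to $\cM(L)/\sqrt n$. Lemma \ref{lem:lin} transfers the limit law and the limit of the second moment to $\sqrt n(\hat p/p-1)$.

For an arbitrary scheme, bound $v_{\gamma_j}$ from below by the continuous function $v_k^*$ in \eqref{eq:bracket}. Lemma \ref{lem:lin} then gives the inequality in Theorem \ref{th:lower}. To approach equality, divide $[0,L]$ into short intervals and use on each a coupling that is nearly optimal at one of its points. By \eqref{eq:cont} it is nearly optimal on the whole interval.

It remains to prove \eqref{eq:bias}. Fix $t\in(0,L)$. We claim that, in case I, $\rho(t)=D(t)\bmod k$ is asymptotically uniform on $\{0,\dots,k-1\}$.

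Put $\delta=n^{-2/3}$ and $s=t-\delta$. Realize batch $j$ as a function of $Z^j$ and of an independent uniform variable $U_j$. Let $\mathcal H$ be generated by all the $U_j$ and all the $\min(X_i^0,s)$. The batches born at levels at most $s$ are $\mathcal H$-measurable. Given $\mathcal H$, the $N$ initial replicas above $s$ are i.i.d.\ with law $s+\cE(1)$. Hence $D(t)$ is the sum of three terms:
\begin{itemize}
\item an $\mathcal H$-measurable integer;
\item a variable which, given $\mathcal H$, is binomial with parameters $N$ and $1-e^{-\delta}$;
\item the number of replicas born in $(s,t]$ with values at most $t$.
\end{itemize}
The third term has mean at most $k\delta\,\EE(J(t)-J(s))=O(n\delta^2)\to0$, by Lemma \ref{lem:mart}. Also $N\delta\to\infty$ in probability. So the conditional generating function of the binomial term tends to zero at every $k$-th root of unity other than $1$. This proves the claim.

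Take expectations in \eqref{eq:D} and \eqref{eq:logp}. By dominated convergence,
\[
n\,\EE\log\frac{\hat p}p=\int_0^L\EE\rho(t)\,dt-\frac{kL}2+O(1/n)\to\frac{(k-1)L}2-\frac{kL}2=-\frac L2.
\]
With $x=\log(\hat p/p)$, we have $n\EE x^2\to\sigma^2$ and $\EE|x|^3=O(n^{-3/2})$. Since $|e^x-1-x-x^2/2|\leq|x|^3/(6p)$, \eqref{eq:bias} follows.\qed

\section{Lower bounds}\label{s:lower}

From now on we study a single batch $(E_1,\dots,E_k)$, and all implied constants are absolute. The variable $u$ is the distance from the birth level of the batch to the threshold. Define
\[
A(u)=\#\{i:E_i>u\},\qquad B(u)=\int_0^u\bigl(A(s)-ke^{-s}\bigr)ds.
\]
Then
\begin{equation}\label{eq:MAB}
-M(u)=A(u)+\int_0^uA(s)\,ds-k=B'(u)+B(u).
\end{equation}
The integer $A(u)$ has mean $ke^{-u}$. With $\{\cdot\}$ denoting the fractional part, this implies
\begin{equation}\label{eq:omega}
\Var A(u)\geq\omega(u):=\{ke^{-u}\}\bigl(1-\{ke^{-u}\}\bigr).
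\end{equation}
Equality holds when $A(u)$ takes at most two consecutive values.

We give three bounds. The first holds on average over $u$, and so applies to fixed schemes. The other two hold for each $u$.

\begin{lemma}[Energy identity]\label{lem:energy}
For every $T>0$,
\[
\int_0^TM^2=\int_0^T(B')^2+\int_0^TB^2+B(T)^2.
\]
Consequently $k\int_0^Tv_\gamma\geq\int_0^T\omega$ for every $\gamma\in\Gamma_k$.
\end{lemma}

\begin{proof}
Square \eqref{eq:MAB} and integrate, using $B(0)=0$. Then note that $\EE B'(u)^2=\Var A(u)$.
\end{proof}

\begin{lemma}[Near the threshold]\label{lem:near}
For every $u>0$, we have $k\,v_k^*(u)\geq(1-ku^2/2)_+^2\,\omega(u)$.
\end{lemma}

\begin{proof}
Fix $\gamma\in\Gamma_k$ and $r\in\{1,\dots,k\}$. Let $I_r=\ind_{A(u)\geq r}$ and $q_r=\EE I_r$. For $s\leq u$ we bound $\Cov(A(s),I_r)$ in two ways.

The variable $A(s)-A(u)$ is nonnegative with mean at most $k(u-s)$, and $\Cov(A(u),I_r)\geq0$. Thus
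\[
\Cov(A(s),I_r)\geq-q_rk(u-s).
\]
The variable $k-A(s)$ is nonnegative with mean at most $ks$. Thus
\[
\Cov(A(s),I_r)=\Cov(k-A(s),1-I_r)\geq-(1-q_r)ks.
\]
Use the second bound for $s\leq q_ru$ and the first for $s\geq q_ru$. This yields
\[
\int_0^u\Cov(A(s),I_r)\,ds\geq-\frac{ku^2}2\,q_r(1-q_r).
\]
Now $A(u)=\sum_rI_r$, and the $I_r$ are nonnegatively correlated, so $\sum_rq_r(1-q_r)\leq\Var A(u)$. Summing over $r$ and using \eqref{eq:MAB}, we get
\[
\Cov\bigl(-M(u),A(u)\bigr)\geq\bigl(1-ku^2/2\bigr)\Var A(u).
\]
The Cauchy--Schwarz inequality and \eqref{eq:omega} finish the proof.
\end{proof}

\begin{lemma}[Far from the threshold]\label{lem:far}
For $L\geq k$, we have $\int_k^Lv_k^*\geq2e^{-k}(L-k-2)$.
\end{lemma}

\begin{proof}
We have $-M(u)\geq\sum_i\min(E_i,u)-k$. The function $x\mapsto(x-k)_+^2$ is superadditive on $[0,\infty)$. For $u=k+s$, every coupling therefore satisfies
\[
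v_\gamma(u)\geq\EE\bigl(\min(E_1,u)-k\bigr)_+^2=2e^{-k}\bigl(1-(1+s)e^{-s}\bigr).
\]
Integrate, using $\int_0^\infty(1+s)e^{-s}ds=2$.
\end{proof}

For $k\geq2$, the intervals $[0,\sqrt{2/k}]$ and $[0,\log k]$ do not meet $[k,\infty)$. Hence, for all $L>0$,
\begin{align}
\Sall(L)&\geq\frac1k\int_0^L(1-ku^2/2)_+^2\,\omega(u)\,du+2e^{-k}(L-k-2)_+,\label{eq:lowall}\\
\Sfix(L)&\geq\frac1k\int_0^{\min(L,\log k)}\omega(u)\,du+2e^{-k}(L-k-2)_+.\label{eq:lowfix}
\end{align}

To evaluate the integrals, substitute $y=ke^{-u}$. The function $\{y\}(1-\{y\})-1/6$ has a bounded primitive, so integration by parts gives
\begin{equation}\label{eq:avg}
\int_0^T\omega=\int_{ke^{-T}}^k\{y\}(1-\{y\})\frac{dy}y=\frac T6+O\Bigl(\frac{e^T}k\Bigr).
\end{equation}
The error is $o(T)$, uniformly for $1\leq T\leq\log k$. A second integration by parts gives
\begin{equation}\label{eq:avg2}
\int_0^{\sqrt{2/k}}(1-ku^2/2)^2\omega(u)\,du=\frac16\cdot\frac8{15}\sqrt{\frac2k}+O(1/k)=\frac{4\sqrt2}{45}k^{-1/2}+O(1/k).
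\end{equation}
Since $(k+2)e^{-k}=o(k^{-3/2})$, this proves both lower bounds in Theorem \ref{th:main}.

\section{Construction of asymptotically optimal couplings}\label{s:upper}

Call the sum of the marginal laws of a random vector its \emph{intensity}. It suffices to construct vectors of length $k$ with intensity $ke^{-x}dx$. Indeed, a uniformly random permutation of the coordinates then gives an element of $\Gamma_k$, and leaves $M$ unchanged. Throughout this section $k$ is large.

We use the following result of Wang and Wang \cite[Theorem 3.2]{WW16}, proved for identical marginals in \cite{WW11}.

\begin{mixing}
For $1\leq i\leq r$, let $\mu_i$ be a probability law with mean $e_i$ and a nonincreasing density on a bounded interval $[x_i,y_i]$. If
\begin{equation}\label{eq:mix}
\sum_{i=1}^r(e_i-x_i)\geq\max_i(y_i-x_i),
\end{equation}
then there is a random vector with marginals $\mu_1,\dots,\mu_r$ whose sum is almost surely constant.
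\end{mixing}

The companion condition $\sum_i(y_i-e_i)\geq\max_i(y_i-x_i)$ of \cite{WW16} follows from \eqref{eq:mix}, because the densities are nonincreasing.

\subsection{Fixed schemes}

\begin{lemma}[Stratified batches]\label{lem:strat}
If $\gamma$ is the law of a randomly permuted stratified sample, then $k\int_0^Lv_\gamma=L/6+O(e^L/k)$ for $L\leq\log k$.
\end{lemma}

\begin{proof}
Before permutation, $E_i$ lies in the stratum $\{x:i-1<ke^{-x}\leq i\}$, whose length is at most $2/i$ for $i\geq2$. Equality holds in \eqref{eq:omega}. Also $B(u)$ is the centered sum of the independent variables $\min(E_i,u)$, and these are constant for $i\leq ke^{-u}$. For $u\leq\log k$ we obtain
\[
\EE B(u)^2\leq\sum_{i>ke^{-u}}i^{-2}\leq2e^u/k.
\]
Apply Lemma \ref{lem:energy} and \eqref{eq:avg}.
\end{proof}

For larger $L$, the sum of the batch must be nearly constant. The difficulty is to achieve this while keeping the batch stratified almost everywhere. We give up stratification only for a random number of top replicas, and this number has bounded third moment.

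\begin{lemma}[Nearly stratified batches with nearly constant sum]\label{lem:main}
There is $\gamma\in\Gamma_k$ such that, uniformly in $L$,
\begin{align}
k\int_0^Lv_\gamma&\leq\tfrac16\log k+O(1)+(2+o(1))Lke^{-k}&&(L>0),\label{eq:up1}\\
k\int_{4\log k}^Lv_\gamma&\leq O(1/k)+(2+o(1))Lke^{-k}&&(L\geq4\log k).\label{eq:up2}
\end{align}
\end{lemma}

\begin{proof}
\emph{Step 1: exceptional batches.} As in the minimizer of \cite{WW11}, we match the very large values with very small ones. Define $\beta$, $\varepsilon$ and $\alpha$ by
\[
\beta=k-1/k,\qquad\varepsilon=ke^{-\beta},\qquad k(1-e^{-\alpha})=(k-1)\varepsilon.
\]
With probability $\varepsilon$, the batch is \emph{exceptional}. In that case its coordinates are independent, $E_1=\beta+E'$ with $E'$ of law $\cE(1)$, and $E_2,\dots,E_k$ have law $\cE(1)$ conditioned on $(0,\alpha)$. This uses up exactly the intensity $ke^{-x}dx$ outside $[\alpha,\beta]$.

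In an exceptional batch, $R=E_2+\dots+E_k\leq k\alpha\leq1/k$. For $u<\beta$ we have $M(u)=O(k)$. For $u\geq\beta$,
\[
M(u)=-(1-1/k+R)+m_{u-\beta}(E'),
\]
which has second moment at most $2$. Exceptional batches thus contribute at most
\begin{equation}\label{eq:exc}
\varepsilon\bigl(2L+O(k^3)\bigr)=(2+o(1))Lke^{-k}+O(k^4e^{-k})
\end{equation}
to $\int_0^L\EE M^2$.

The other batches, called \emph{ordinary}, must have intensity $\nu(dx)=ke^{-x}\ind_{[\alpha,\beta]}(x)\,dx/(1-\varepsilon)$. Put $\bar A(u)=\nu((u,\infty))$, and define $t_0>\dots>t_k$ by
\[
ke^{-t_i}=i(1-\varepsilon)+\varepsilon.
\]
Then $\bar A(t_i)=i$, $t_0=\beta$, $t_1=\log k$ and $t_k=\alpha$. For $1\leq K\leq k$ we have $t_1-t_K\leq\log K$ and
\begin{equation}\label{eq:Abar}
\bar A(u)\leq Ke^{-(u-t_K)}\quad(u\geq t_K),\qquad K-\frac1k\leq\int_{t_K}^\infty\bar A\leq K.
\end{equation}
Indeed, the integral equals $K(1-T/(e^T-1))$ with $T=\beta-t_K\geq k-1-\log k$.

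\emph{Step 2: decomposition of the top stratum.} The restriction of $\nu$ to $[t_1,\beta]$ is the law of $t_1+V$, where $V$ has law $\cE(1)$ conditioned on $[0,T_1]$ and $T_1=\beta-t_1$. We use Khinchine's representation $V=UG$. Here $U$ is uniform on $(0,1)$ and independent of $G$, and the law $P_G$ of $G$ is proportional to
\[
ge^{-g}\ind_{(0,T_1)}(g)\,dg+T_1e^{-T_1}\delta_{T_1}(dg).
\]
As $k\to\infty$, this law converges with all its moments to the Gamma law of shape $2$. So $\EE G^4$ is bounded, and $c=\EE(G-\EE G)_+$ is bounded away from zero.

Next we use the two-point decomposition familiar from Skorokhod embedding. Draw $(G_-,G_+)$ with law
\[
c^{-1}(g_+-g_-)\,\ind_{g_-<\EE G<g_+}\,P_G(dg_-)P_G(dg_+).
\]
Then choose $G\in\{G_-,G_+\}$ so that its conditional mean is $\EE G$. The resulting variable has law $P_G$, and $\EE G_+^3\leq\EE G^4/c=O(1)$.

Let $K_0$ be a large absolute constant. Put $K=\lceil\max(K_0,2G_+)\rceil$, and replace $K$ by $k$ if this number exceeds $k-3$. Then $\EE K^3=O(1)$. Given $K$, the variable $V$ has a nonincreasing density and still has mean $\EE V$. Its support lies in $[0,K/2]$ if $K<k$, and in $[0,T_1]$ in all cases.

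\emph{Step 3: mixing.} Given $K$, we prescribe the marginals of an ordinary batch as follows:
\begin{itemize}
\item $E_1$ has the conditional law of $t_1+V$;
\item $E_2,\dots,E_K$ have the normalized restriction of $\nu$ to $[t_K,t_1]$;
\item for $i>K$, $E_i$ has the restriction of $\nu$ to $[t_i,t_{i-1}]$.
\end{itemize}
Averaged over $K$, the intensity is $\nu$. All these marginals have nonincreasing densities.

For the \emph{top group} $E_1,\dots,E_K$, the left-hand side of \eqref{eq:mix} is
\[
\int_{t_K}^\infty\bar A-(t_1-t_K)\geq K-\frac1k-(t_1-t_K).
\]
If $K<k$, this is at least $K-1-\log K\geq K/2\geq\log K$. If $K=k$, it is at least $\beta-t_1=T_1\geq\log k$. In both cases \eqref{eq:mix} holds.

Split the indices $K+1,\dots,k$ into consecutive groups of sizes $3$, $4$ or $5$. The $i$-th stratum has length $(1+O(1/i))/i$, and its mean exceeds its left endpoint by $(1+O(1/i))/(2i)$. So \eqref{eq:mix} holds for each of these groups when $K_0$ is large enough. We couple every group so that its sum is constant, and take different groups independent given $K$.

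\emph{Step 4: estimates.} In an ordinary batch, put $\bar B(u)=\int_0^u(A-\bar A)$ and $\bar M=-(\bar B'+\bar B)$. Because the group sums are constant, $\bar B$ vanishes at each boundary between groups, on $[0,\alpha]$, and on $[\beta,\infty)$. As in Lemma \ref{lem:energy},
\[
\int_0^\infty\bar M^2=\int_0^\infty(\bar B')^2+\int_0^\infty\bar B^2.
\]

On $[\alpha,t_K]$ the batch is stratified. There $|\bar B'|\leq1$ and $\EE[(\bar B')^2\mid K]=\{\bar A\}(1-\{\bar A\})$. Substitute $y=\bar A(u)$ and use $|\bar A'|\geq\bar A$. By \eqref{eq:avg}, the conditional mean of $\int_\alpha^{t_K}(\bar B')^2$ is at most
\[
\int_1^k\{y\}(1-\{y\})\frac{dy}y=\tfrac16\log k+O(1).
\]
A group starting at index $i$ covers an interval of length $O(1/i)$, on which $|\bar B|=O(1/i)$. Hence $\int_\alpha^{t_K}\bar B^2=O(1)$.

On $[t_K,\infty)$, both $A$ and $\bar A$ are at most $K$, and their integrals are equal and at most $K$. Thus $|\bar B|\leq K$ there, and $\int_{t_K}^\infty(\bar B')^2\leq2K^2$. Moreover $|\bar B(u)|\leq\int_u^\infty(A+\bar A)$ and $\sum_{i\leq K}(E_i-t_K)\leq K$. By \eqref{eq:Abar},
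\[
\int_{t_K}^\infty|\bar B|\leq\int_{t_K}^\infty(s-t_K)(A+\bar A)(s)\,ds\leq\frac{K^2}2+K.
\]
The contribution of $[t_K,\infty)$ is therefore $O(K^3)$. Altogether, for ordinary batches,
\begin{equation}\label{eq:Mbar}
\EE\int_0^\infty\bar M^2\leq\tfrac16\log k+O(1).
\end{equation}

To compare $M$ with $\bar M$, let $\hat A$ be the mean of $A$ in an exceptional batch. Then $\bar A(u)-ke^{-u}=\varepsilon(\bar A-\hat A)(u)$. Both $\bar A$ and $\hat A$ are bounded by $k$ and have integrals $O(k)$. Hence $M-\bar M=O(k\varepsilon)$ uniformly in $u$. Also $\bar M=O(k)$, and $\bar M$ vanishes beyond $\beta$. It follows that
\[
\int_0^LM^2\leq\int_0^\infty\bar M^2+O(k^3\varepsilon)+O(Lk^2\varepsilon^2).
\]
With \eqref{eq:exc} and \eqref{eq:Mbar}, this proves \eqref{eq:up1}.

Finally, consider an ordinary batch and a level $u$. If $\max_iE_i\leq u$, then $M(u)=M(\infty)=O(k\varepsilon)$. Otherwise $M(u)=O(k)$, and this case has probability at most $ke^{-u}$. Since $\int_{4\log k}^\infty k^3e^{-u}du=1/k$, adding \eqref{eq:exc} gives \eqref{eq:up2}.
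\end{proof}

\subsection{Level-dependent schemes}

When the coupling may depend on $u$, the rounding error in $A(u)$ can be offset by moving the replicas that lie below $u$.

\begin{lemma}[Compensation]\label{lem:comp}
We have $v_k^*(u)=0$ for $k^{-1/4}\leq u\leq4\log k$. For $0<u\leq k^{-1/4}$,
\[
\sqrt{k\,v_k^*(u)}\leq(1-ku^2/2)_+\sqrt{\omega(u)}+O(u).
\]
\end{lemma}

\begin{proof}
Write $ke^{-u}=j+\theta$, with $j$ an integer. By continuity we may assume $0<\theta<1$. Put $\xi_i=1-m_u(E_i)$, which equals $E_i$ if $E_i\leq u$ and $u+1$ otherwise. Then $\EE M(u)^2=\Var\sum_i\xi_i$.

For $i\leq j+1$, draw $E_i$ from the $i$-th stratum, as in Lemma \ref{lem:strat}. Then $\xi_1=\dots=\xi_j=u+1$. The variable $W=\xi_{j+1}$ lies in $[0,u+1]$, and equals $u+1$ with probability $\theta$. The remaining $K=k-j-1$ replicas must have intensity $ke^{-x}dx$ on $[0,t]$, where $t=\log(k/(j+1))<u$.

\emph{Case $k^{-1/4}\leq u\leq4\log k$.} Since $e^{-t}\leq e^{-u}+1/k$, we have $b\leq t\leq\log k$ with $b=k^{-1/4}/2$. Fix a Lipschitz function $\phi$ on $[0,\infty)$ that vanishes on $[1,\infty)$ and satisfies $\int\phi=0$ and $\int x\phi(x)\,dx=1$. For $0<\delta<1$, let $W'$ be $W$ rounded down to a multiple of $\delta$. Define
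\[
f(x)=ke^{-x}-(W'-\EE W')\,b^{-2}\phi(x/b),\qquad0\leq x\leq t.
\]
The perturbation is supported on $[0,b]$. Both it and its slope are $O(k^{3/4}\log k)$, so $f$ is positive and decreasing. The total mass of $f$ is $K$, and its first moment is
\[
\int_0^tkxe^{-x}dx-(W'-\EE W')\geq\frac{kb^2}4-O(\log k)\geq t.
\]
For each of the finitely many values of $W'$, the Mixing Theorem provides $K$ variables with density $f/K$ whose sum equals this first moment. Their unconditional intensity is correct, since $\EE f(x)=ke^{-x}$. Now $\sum_i\xi_i$ equals a constant plus $W-W'$, so its variance is at most $\delta^2$. Let $\delta\to0$.

\emph{Case $u\leq k^{-1/4}$.} Let $I=\ind_{E_{j+1}>u}$, so that $\Var I=\omega(u)$ and $|W-u-I|\leq u$. Let $\eta$ be the law $\cE(1)$ conditioned on $[0,t]$. Cut it at its $\theta$-quantile to obtain
\[
\eta=\theta\eta_1+(1-\theta)\eta_0,
\]
where $\eta_1$ is the lower part. Let $d$ be the mean of $\eta_0$ minus the mean of $\eta_1$, and put $K'=\min(K,\lfloor1/d\rfloor)$. If $K=0$, put $d=K'=0$.

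Given $I$, draw $K'$ replicas as a stratified sample of $\eta_I$, and independently draw the other $K-K'$ as a stratified sample of $\eta$. The intensity is correct. By \eqref{eq:strat}, $\sum_i\xi_i$ equals a constant, plus $(1-K'd)I$, plus an error whose root mean square is $O(u)$.

The quantile function of $\eta$ is $y\mapsto-\log(1-yK/k)$, with slope at least $K/k$. Hence $K/(2k)\leq d\leq u$. Since $K\geq\max(0,ku-ku^2/2-1)$, we get
\[
Kd\geq\frac{K^2}{2k}\geq(1-u)\frac{ku^2}2-u.
\]
Therefore $0\leq1-K'd\leq(1-Kd)_++d\leq(1-ku^2/2)_++O(u)$, which gives the claim.
\end{proof}

\subsection{Proofs of Theorem \ref{th:main} and Corollary \ref{cor}}

The lower bounds were proved in Section \ref{s:lower}. The upper bound on $\Sfix(L)$ follows from Lemma \ref{lem:strat} when $1\leq L\leq\log k$, and from \eqref{eq:up1} when $L\geq\log k$.

For $\Sall(L)$, square the bound of Lemma \ref{lem:comp}, integrate over $[0,k^{-1/4}]$, and use \eqref{eq:avg2}. The cross term contributes $O(1/k)$, and the square of the error contributes $O(k^{-3/4})$. The interval $[k^{-1/4},4\log k]$ contributes nothing, and \eqref{eq:up2} covers larger $u$. Thus
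\[
k\,\Sall(L)\leq\frac{4\sqrt2}{45}k^{-1/2}+O(k^{-3/4})+(2+o(1))Lke^{-k},
\]
which completes the proof of Theorem \ref{th:main}.

If either constant stays bounded as $L\to\infty$, Lemma \ref{lem:far} shows that $Le^{-k}$ is bounded. Conversely, if $Le^{-k}$ is bounded, then $k\to\infty$, and Theorem \ref{th:main} shows that both constants are bounded. This proves Corollary \ref{cor}.\qed

\section{Examples}\label{s:ex}

\emph{Independent replicas.} Here $v_\gamma(u)=1-e^{-u}$. In case I, Theorem \ref{th:clt} gives $\sigma^2=L$, which recovers the theorem of \cite{BGT}. The limit in \eqref{eq:bias} vanishes, in agreement with \cite{BLR}.

\emph{Identical replicas.} If all members of a batch coincide, then $v_\gamma(u)=k(1-e^{-u})$. By \eqref{eq:cont}, this is the worst coupling.

\emph{Stratified replicas.} By Lemma \ref{lem:strat}, these are asymptotically optimal among fixed schemes when $1\leq L\leq\log k$. For $u\geq\log k$, the top stratum alone contributes $1-ke^{-u}$ to $kv_\gamma(u)$. Hence $\int_0^Lv_\gamma\geq(L-\log k-1)/k$. A bounded constant then requires $k$ at least of order $L$, against $\log L$ for the coupling of Lemma \ref{lem:main}.

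\emph{Fixed $k$ and $p\to0$.} Taking $u'=\infty$ in \eqref{eq:cont} shows that both $\Sall(L)/L$ and $\Sfix(L)/L$ converge to
\[
c_k=\frac1k\inf_{\gamma\in\Gamma_k}\Var(E_1+\dots+E_k).
\]
This is a quantity of the type computed in \cite{WW11}. We have $c_1=1$, and the antithetic pair $(-\log U,-\log(1-U))$ gives $c_2=2-\pi^2/6\approx0.355$. By Theorem \ref{th:main}, $c_k\sim2e^{-k}$. For very rare events and large $k$, each additional coupled replica thus divides the optimal variance by about $e$.

\begin{thebibliography}{99}
\bibitem{Aa} O. Aalen. Nonparametric inference for a family of counting processes. \emph{Ann. Statist.} 6 (1978), 701--726.
\bibitem{AB} S.-K. Au and J. L. Beck. Estimation of small failure probabilities in high dimensions by subset simulation. \emph{Probab. Eng. Mech.} 16 (2001), 263--277.
\bibitem{BO} S. Bizjajeva and J. Olsson. Antithetic sampling for sequential Monte Carlo methods with application to state-space models. \emph{Ann. Inst. Statist. Math.} 68 (2016), 1025--1053.
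\bibitem{Br} C.-E. Br\'ehier. Large deviations principle for the Adaptive Multilevel Splitting algorithm in an idealized setting. \emph{ALEA} 12 (2015), 717--742.
\bibitem{BGT} C.-E. Br\'ehier, L. Gouden\`ege and L. Tudela. Central Limit Theorem for Adaptive Multilevel Splitting estimators in an idealized setting. arXiv:1501.01399 (2015).
\bibitem{BLR} C.-E. Br\'ehier, T. Leli\`evre and M. Rousset. Analysis of Adaptive Multilevel Splitting algorithms in an idealized case. \emph{ESAIM Probab. Stat.} 19 (2015), 361--394.
\bibitem{CDGR} F. C\'erou, B. Delyon, A. Guyader and M. Rousset. On the asymptotic normality of Adaptive Multilevel Splitting. \emph{SIAM/ASA J. Uncertain. Quantif.} 7 (2019), 1--30.
\bibitem{CG} F. C\'erou and A. Guyader. Adaptive multilevel splitting for rare event analysis. \emph{Stoch. Anal. Appl.} 25 (2007), 417--443.
\bibitem{CM} R. V. Craiu and X.-L. Meng. Multiprocess parallel antithetic coupling for backward and forward Markov chain Monte Carlo. \emph{Ann. Statist.} 33 (2005), 661--697.
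\bibitem{GHM} A. Guyader, N. Hengartner and E. Matzner-L{\o}ber. Simulation and estimation of extreme quantiles and extreme probabilities. \emph{Appl. Math. Optim.} 64 (2011), 171--196.
\bibitem{HH} P. Hall and C. C. Heyde. \emph{Martingale Limit Theory and Its Application}. Academic Press, 1980.
\bibitem{HM} J. M. Hammersley and K. W. Morton. A new Monte Carlo technique: antithetic variates. \emph{Proc. Cambridge Philos. Soc.} 52 (1956), 449--475.
\bibitem{KH} H. Kahn and T. E. Harris. Estimation of particle transmission by random sampling. \emph{Nat. Bur. Standards Appl. Math. Ser.} 12 (1951), 27--30.
\bibitem{LDT} P. L'Ecuyer, V. Demers and B. Tuffin. Rare events, splitting, and quasi-Monte Carlo. \emph{ACM Trans. Model. Comput. Simul.} 17 (2007), Article 9.
\bibitem{Sk} J. Skilling. Nested sampling for general Bayesian computation. \emph{Bayesian Anal.} 1 (2006), 833--859.
\bibitem{Wa} C. Walter. Moving Particles: a parallel optimal Multilevel Splitting method with application in quantiles estimation and meta-model based algorithms. arXiv:1405.2800 (2014).
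\bibitem{WW11} B. Wang and R. Wang. The complete mixability and convex minimization problems with monotone marginal densities. \emph{J. Multivariate Anal.} 102 (2011), 1344--1360.
\bibitem{WW16} B. Wang and R. Wang. Joint mixability. \emph{Math. Oper. Res.} 41 (2016), 808--826.
\end{thebibliography}

\end{document}
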